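# Most Robust Extensions of Incomplete Examples by One Minimum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we are given $m$ positive and negative examples in $\{0,1,*\}^n$, where $*$ marks a missing bit. The most robust extension problem asks us to fix as few missing bits as possible, so that some Boolean function classifies all examples correctly however the remaining ones are filled in. Boros, Ibaraki and Makino proved that this can be done in polynomial time when every example has at most one missing bit. We give a short proof of their theorem. Once a function is described by the set of points where it agrees with parity, the problem becomes a minimum cut problem with at most three arcs per example. Under the same restriction of one missing bit per example, the resulting algorithm takes $O(m(n+m))$ time.

**Key words:** partially defined Boolean function with missing bits, consistent extension, most robust extension, parity function, minimum cut.

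## 1 Introduction

A basic task in the logical analysis of data is to find a Boolean function that is true on given positive examples and false on given negative ones [6]. In practice some entries are unknown, as when a patient's record lacks the result of one test. A function may then explain a record whatever the unknown entries are, or only for suitable values of them. Boros, Ibaraki and Makino [2] formalized these two demands as *robust* and *consistent* extensions. Between the two lies their *most robust extension* problem (MRE), in which one commits to values for as few unknown entries as possible. These notions are developed further in [3, 4, 5], where restricted classes such as monotone functions are also treated.

MRE is NP-hard when two missing bits per example are allowed [2, Theorem 3 and Section 4]. The main theorem of [2], Theorem 4 there, is that MRE is polynomially solvable when each example has at most one. Its proof takes eight lemmas. It builds a graph of conflicts between missing bits, covers this graph by complete bipartite "coherent domains", colors and orients the edges, and arrives at a maximum antichain problem. This is the only proof known to us. We have not been able to consult the full texts of [3, 4, 5], and our comparison is with [2].

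In this paper we prove the same theorem with two short lemmas and one minimum cut (see Table 1). The idea is to take the *values of the function* as the unknowns, instead of the missing bits. Each example then involves at most two unknowns, and no pair of examples ever has to be compared.

**Table 1:** The two proofs, for at most one missing bit per example.

| | Proof in [2] | This paper |
|---|---|---|
| Vertices | missing bits | completions of examples |
| Edges | conflicts between pairs of examples | at most three per example |
| Intermediate steps | forced bits, coherent domains, coloring, orientation, strong components, transitive closure | none |
| Lemmas | eight | two |
| Outside tool | maximum antichain (Dilworth's theorem) | minimum cut |

The ingredients have precedents. Parity appears twice in [2]: as a consistent extension when every example has a missing bit, and in Lemma 5 there, which justifies the coloring. Our network is of the kind used for selection and closure problems by Rhys [11], Balinski [1] and Picard [10]. Complementing the variables on one side of a bipartite graph, so that two-variable constraints become implications, is also a standard device (see [9] for such constraints in general). Our contribution is the formulation of MRE to which these devices apply directly. No result of [2] is used in the proof.

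## 2 Partially Defined Boolean Functions with Missing Bits

Let $\mathbf{B}=\{0,1\}$ and $\mathbf{M}=\{0,1,*\}$. A *partially defined Boolean function with missing bits* (*pBmb*) is a pair $(\tilde T,\tilde F)$ of subsets of $\mathbf{M}^n$. Their members are the *examples*, and $m=|\tilde T|+|\tilde F|$. An example $a$ has *label* $\ell(a)=1$ if it comes from $\tilde T$, and $\ell(a)=0$ if it comes from $\tilde F$. As in [2, Example 1], a vector lying in both sets counts as two examples, each with its own missing bits.

We write $AS(a)$ for the set of missing bits of $a$, and $AS$ for the set of missing bits of all examples. An *assignment* $\alpha\in\mathbf{B}^Q$, where $Q\subseteq AS$, gives values to the bits in $Q$. It turns $a$ into $a^\alpha$, and $(\tilde T,\tilde F)$ into $(\tilde T^\alpha,\tilde F^\alpha)$.

A *completion* of $a$ is a vector in $\mathbf{B}^n$ obtained by filling in all missing bits of $a$. A function $f:\mathbf{B}^n\to\mathbf{B}$ is *right* on a completion $x$ of $a$ if $f(x)=\ell(a)$, and *wrong* on it otherwise. We call $f$

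- a *consistent extension* if it is right on at least one completion of every example;
- a *robust extension* if it is right on all completions of every example.

An assignment $\alpha$ is *robust* if $(\tilde T^\alpha,\tilde F^\alpha)$ has a robust extension.

> **Most Robust Extension (MRE)**
> **Input:** A pBmb $(\tilde T,\tilde F)$.
> **Output:** A robust assignment $\alpha\in\mathbf{B}^Q$ with $|Q|$ minimum, or NO if there is no consistent extension.

In Sections 3 and 4 we assume that

$$|AS(a)|\le 1\quad\text{for every example } a. \tag{1}$$

Thus an example either is its own only completion, or has two completions that differ in exactly one bit.

We need one standard fact about a directed network with source $s$, sink $t$ and nonnegative integer capacities. A *cut* is a vertex set $S$ with $s\in S$ and $t\notin S$. Its *capacity* $c(S)$ is the total capacity of the arcs leaving $S$.

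**Fact** (Ford and Fulkerson [8]). *The value of a flow is at most the capacity of any cut. Given an integral flow, a linear-time search for an augmenting path yields either an integral flow of larger value, or a cut whose capacity equals the value of the given flow and is therefore minimum.*

## 3 Consistent Extensions and Robust Assignments

Say that $f$ *splits* an example if the example has two completions and $f$ takes different values on them. Let $\sigma(f)$ be the number of examples split by $f$. The first lemma shows that MRE amounts to minimizing $\sigma$ over the consistent extensions.

**Lemma 1** *Assume* (1).

(i) *If $\alpha\in\mathbf{B}^Q$ is robust, then there is a consistent extension $f$ with $\sigma(f)\le|Q|$.*

(ii) *Let $f$ be a consistent extension. In each example split by $f$, fix the missing bit so as to obtain the completion on which $f$ is right. This gives a robust assignment of $\sigma(f)$ bits.*

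**Proof.** (i) Let $f$ be a robust extension of $(\tilde T^\alpha,\tilde F^\alpha)$. Every completion of $a^\alpha$ is a completion of $a$, so $f$ is a consistent extension of $(\tilde T,\tilde F)$. If $f$ splits $a$, then it is wrong on one completion of $a$, so the missing bit of $a$ must lie in $Q$.

(ii) Each split example has been replaced by a completion on which $f$ is right. On the completions of any other example, $f$ is constant and is right at least once, so it is right on all of them. Hence $f$ is a robust extension of the resulting pBmb. □

## 4 Most Robust Extensions

Let $\pi(x)=(x_1+\dots+x_n)\bmod 2$ be the parity function. If $a$ has a missing bit, its two completions have different parities. Name them $p(a)$ and $q(a)$ so that

$$\pi(p(a))=\ell(a),\qquad \pi(q(a))\ne\ell(a).$$

Let $X\subseteq\mathbf{B}^n$ be the set of all completions of all examples, and put $K=m+1$. We define a network $N$ on the vertex set $X\cup\{s,t\}$. Each example $a$ contributes the following arcs, with capacities written above the arrows. Parallel arcs are kept.

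$$
\begin{array}{ll}
s\xrightarrow{\;1\;}p(a)\xleftarrow{\;K\;}q(a)\xrightarrow{\;1\;}t & \text{if } a \text{ has a missing bit},\\[4pt]
s\xrightarrow{\;K\;}a & \text{if } a\in\mathbf{B}^n \text{ and } \pi(a)=\ell(a),\\[4pt]
a\xrightarrow{\;K\;}t & \text{if } a\in\mathbf{B}^n \text{ and } \pi(a)\ne\ell(a).
\end{array}
$$

With a Boolean function $f$ we associate the cut

$$S_f=\{s\}\cup\{x\in X\mid f(x)=\pi(x)\}.$$

Every cut $S$ has this form: take $f=\pi$ on $S\cap X$ and $f=1-\pi$ elsewhere.

**Lemma 2** *Assume* (1). *If $f$ is a consistent extension, then $c(S_f)=\sigma(f)\le m$. Otherwise $c(S_f)>m$.*

**Proof.** Let $a$ have a missing bit. Then $f$ is wrong on $p(a)$ exactly when $p(a)\notin S_f$, and wrong on $q(a)$ exactly when $q(a)\in S_f$. Therefore

- the arc $(s,p(a))$ leaves $S_f$ if and only if $f$ is wrong on $p(a)$;
- the arc $(q(a),t)$ leaves $S_f$ if and only if $f$ is wrong on $q(a)$;
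- the arc $(q(a),p(a))$ leaves $S_f$ if and only if $f$ is wrong on both.

In the same way, the single arc of an example $a\in\mathbf{B}^n$ leaves $S_f$ if and only if $f$ is wrong on $a$.

So an example contributes $0$ to $c(S_f)$ if $f$ is right on all its completions, $1$ if $f$ splits it, and at least $K$ if $f$ is wrong on all its completions. Summing over the examples proves the lemma. □

**Theorem 1** ([2, Theorem 4], with an explicit time bound) *If each of the $m$ examples of a pBmb has at most one missing bit, then* MRE *can be solved in $O(m(n+m))$ time.*

**Proof.** If every cut of $N$ has capacity greater than $m$, then by Lemma 2 there is no consistent extension, and we output NO. Otherwise take a minimum cut and write it as $S_f$. By Lemma 2, $f$ is a consistent extension, and it minimizes $\sigma$ among all consistent extensions. Lemma 1(ii) gives a robust assignment of $\sigma(f)$ bits, and by Lemma 1(i) no robust assignment is smaller.

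The network has at most $2m+2$ vertices and $3m$ arcs. It is built in $O(nm)$ time, using radix sort to identify equal completions. Starting from the zero flow, at most $m+1$ applications of the Fact give either a flow of value greater than $m$, in which case every cut has capacity greater than $m$, or a minimum cut. Each application takes $O(m)$ time, and the assignment is read off from the cut in $O(nm)$ time. □

**Example 1** The instance of [2, Example 2] consists of the following examples.

| $a\in\tilde T$ | $p(a)$ | $q(a)$ | $b\in\tilde F$ | $p(b)$ | $q(b)$ |
|---|---|---|---|---|---|
| $a^{(1)}={*}1111$ | 11111 | 01111 | $b^{(1)}=1{*}111$ | 10111 | 11111 |
| $a^{(2)}=1111{*}$ | 11111 | 11110 | $b^{(2)}=1111{*}$ | 11110 | 11111 |
| $a^{(3)}=111{*}1$ | 11111 | 11101 | $b^{(3)}=11{*}10$ | 11110 | 11010 |
| $a^{(4)}=11{*}11$ | 11111 | 11011 | $b^{(4)}=1101{*}$ | 11011 | 11010 |
| $a^{(5)}=1{*}010$ | 11010 | 10010 | | | |

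The network contains five arc-disjoint paths $s\to x\to t$: two through $11111$, and one through each of $11110$, $11011$ and $11010$. So at least five bits must be fixed. The function that is true exactly on $11111$, $01111$, $11101$ and $10010$ is a consistent extension, and it splits just $a^{(2)},a^{(4)},a^{(5)},b^{(1)},b^{(2)}$. Fixing their missing bits to $1,1,0,0,0$, respectively, is therefore optimal. □

## 5 Discussion

Under assumption (1), the same network answers two related questions.

First, the proof of Lemma 2 shows that $f$ is a consistent extension if and only if no arc of capacity $K$ leaves $S_f$. Hence a consistent extension exists if and only if $t$ cannot be reached from $s$ along such arcs. This can be tested in $O(nm)$ time, whereas the 2-SAT formulation of [2, Theorem 2] takes $O(n|\tilde T||\tilde F|)$ time.

Second, suppose that fixing the missing bit of $a$ has a positive integer cost $w(a)$, and let $W$ be the sum of these costs. Give the two unit arcs of $a$ capacity $w(a)$, and put $K=W+1$. Both lemmas hold with the same proofs, with total costs in place of cardinalities and $W$ in place of $m$. A robust assignment of minimum cost is then found by any polynomial maximum flow algorithm, such as that of [7].

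Assumption (1) makes every incomplete example an edge of the $n$-cube, and parity enters only as a proper two-coloring of the cube. With two missing bits an example has four completions. Consistency on that example is then a clause on four values of $f$, and in general MRE becomes NP-hard [2].
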